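\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\gril}{\textsc{Gril}}

\title{GRIL: A Short Proof of Stability and Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Rank Invariant Landscape (\gril) of Xin, Mukherjee, Samaga and
Dey turns a $2$-parameter persistence module into features for machine
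learning. Their main result is that \gril{} is $1$-Lipschitz in the filtration
function and, on a finite space, is almost everywhere differentiable with a
steepest direction of a simple discrete form. We give a short proof of this
result. A lower bound on a generalized rank is witnessed by a factorization of
the identity through the module, and composing this factorization with two
inclusions proves stability. A steepest direction is the sign vector of the
gradient. The proof needs no erosion distance, no zigzag persistence and no case
analysis. A separate elementary argument identifies the gradient and makes
Rademacher's theorem unnecessary as well.
\end{abstract}

\section{Introduction}

Learning models can use the shape of their input through \emph{persistent
homology}, which records how the homology of a space $\X$ changes along the
sublevel sets of a function. For a real-valued function this record is a
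barcode, and the persistence landscape \citep{Bub} converts it into a vector.
For a function $f:\X\to\R^2$ no complete discrete summary exists \citep{CZ}, so
a vectorization has to start from an incomplete one. The landscapes of
\citet{Vip}, and the recent ones of \citet{FMN}, start from the rank invariant.
\citet{GRIL} start from the finer \emph{generalized rank invariant} of
\citet{KM} and call the result \gril{}.

For use in training, a vectorization should be stable and differentiable in $f$.
\citet{GRIL} prove both properties for \gril{}. Their stability proof compares
four distances between modules and imports the key step, that the erosion
distance is at most the interleaving distance. That inequality appears in the
arXiv version of \citet{KM} and in \citet[Section~5 and Appendix~A]{CKM}, and it
extends results of \citet{Pat} and \citet{Puu}. For the steepest direction they
combine Rademacher's theorem with the theorem of \citet{DKM}, which computes
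generalized ranks by zigzag persistence, and then examine in four cases how a
zigzag filtration can change. Later, \citet{DGRIL} showed that a variant of
\gril{} with staircase-shaped regions is piecewise affine and computed its
differential, quoting Lipschitz continuity from \citet{GRIL}. \citet{SSLCO} gave
a general criterion for a descriptor to be semilinear, in terms of the grid
spanned by the values of $f$.

Here we reach the result of \citet{GRIL} by a more direct route:
\begin{itemize}
\item We prove stability from the definition of the generalized rank, by writing
down one composite of four linear maps (Section~\ref{sec:stab}). No distance
between modules is introduced and no earlier stability theorem is used.
\item We obtain a steepest direction at every point of differentiability from
the duality of the $1$-norm and the $\infty$-norm (Section~\ref{sec:diff}). This
replaces the zigzag argument, drops its genericity hypothesis, and completes the
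proof.
\item As a supplement, we show that a value of \gril{} always belongs to an
explicit list of affine expressions in $f$ (Section~\ref{sec:alg}). The steepest
direction can be read from this list, and the exceptional set can be taken to be
a finite union of hyperplanes.
\end{itemize}

Several ingredients are borrowed. Proposition~\ref{prop:frame} is an elementary
form of the known fact that the generalized rank counts constant direct summands
\citep[Lemma~3.1]{CL}; see also \citet{Kin}. Factoring a structure map of one
module through the other is the idea behind the erosion bounds cited above. We
apply it to a witness for the rank, so that no maps between limits or between
colimits have to be constructed. The supplement is the counterpart, for the
original definition of \gril{}, of the piecewise affine theorem of
\citet{DGRIL}, and it uses the same grid as \citet{SSLCO}.

\section{Background}

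We fix a field $\F$ and order $\R^2$ coordinatewise.

\begin{definition}[Persistence module]
A \emph{$2$-parameter persistence module} $M$ is a functor from $(\R^2,\le)$ to
$\F$-vector spaces. Its spaces are written $M_u$ and its maps $M_{u\to v}$.
\end{definition}

\begin{definition}[Induced module]
Let $\X$ be a nonempty set. Let $H$ be a functor from the subsets of $\X$,
ordered by inclusion, to $\F$-vector spaces, with $H(\emptyset)=0$. A
\emph{filtration function} $f=(f_1,f_2):\X\to\R^2$ induces the module
\[
M^f_u\triangleq H(\X^f_u),\qquad
\X^f_u\triangleq\{\sigma\in\X\mid f(\sigma)\le u\},
\]
whose maps come from inclusions. We put
$\|f\|_\infty\triangleq\sup_{\sigma,i}|f_i(\sigma)|$.
\end{definition}

\begin{remark}
For a topological space, take $H$ to be singular homology in a fixed degree. For
a simplicial complex, viewed as its set of simplices, take $H(S)$ to be the
homology of the largest subcomplex contained in $S$. This gives the usual module
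when $f$ is monotone under inclusion of faces, and it is defined for every $f$.
\end{remark}

\begin{definition}[Interval]
A nonempty set $I\subseteq\R^2$ is an \emph{interval} if $u\le v\le w$ with
$u,w\in I$ forces $v\in I$, and any two points of $I$ are joined by a finite
sequence in $I$ whose consecutive terms are comparable.
\end{definition}

\begin{definition}[Generalized rank \citep{KM}]
For an interval $I$, let $\pi_u:\varprojlim M|_I\to M_u$ and
$\iota_u:M_u\to\varinjlim M|_I$ be the canonical maps. The composite
$\theta=\iota_u\pi_u$ is the same at comparable points, hence at all $u\in I$.
The \emph{generalized rank} $\rk^M(I)$ is the rank of $\theta$.
\end{definition}

\paragraph{Overview:}
\gril{} measures how large a ball about $p$, in a certain hexagonal norm, can be
while the constant module $\F^k$ remains a retract of $M$ over it. If $f$ moves
by $\varepsilon$, such a retraction survives on the ball whose radius is smaller
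by $\varepsilon$. That is stability, and the statements about derivatives follow
from it with no further topology.

\section{Generalized Rank Invariant Landscape}

For $p\in\R^2$, an integer $\ell\ge1$ and $\delta\ge0$, the \emph{$\ell$-worm}
of width $\delta$ about $p$ is the set swept out by a sliding square:
\[
W_\delta\triangleq\bigcup_{|\alpha|\le(\ell-1)\delta}
\{u\in\R^2\mid\|u-p-(\alpha,-\alpha)\|_\infty\le\delta\}.
\]
The point $p+(x,y)$ lies in $W_\delta$ exactly when some $\alpha$ lies in all
three of
\[
[x-\delta,\,x+\delta],\qquad[-y-\delta,\,-y+\delta],\qquad
[-(\ell-1)\delta,\,(\ell-1)\delta].
\]
This happens exactly when no left endpoint exceeds a right endpoint. Worms are
therefore the closed balls of a norm:
\begin{equation}\label{eq:ball}
W_\delta=\{u\mid\nu(u-p)\le\delta\},\qquad
\nu(x,y)\triangleq\max\Big\{\frac{|x|}{\ell},\frac{|y|}{\ell},\frac{|x+y|}{2}\Big\},
\qquad\nu(1,1)=1.
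\end{equation}
Each worm is an interval: the first condition holds because $x$, $y$ and $x+y$
are monotone, and the second holds along a chain of overlapping squares.

\begin{definition}[\gril{} \citep{GRIL}]
For $p\in\R^2$ and integers $k,\ell\ge1$, set
\[
\lambda^M(p,k,\ell)\triangleq\sup\{\delta\ge0\mid\rk^M(W_\delta)\ge k\},
\]
with $\sup\emptyset=0$. When $p,k,\ell$ are fixed we write
$\Lambda(f)\triangleq\lambda^{M^f}(p,k,\ell)$.
\end{definition}

The following theorem collects the stability and differentiability results of
\citet[Sections~3.1 and~3.2]{GRIL}. In part (a), two infinite values are
regarded as being at distance zero.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For all $f,g:\X\to\R^2$ we have
$\|\lambda^{M^f}-\lambda^{M^g}\|_\infty\le\|f-g\|_\infty$.
\item[(b)] Let $|\X|=n$ be finite, identify filtration functions with points of
$\R^{2n}$, and fix $p,k,\ell$. Then $\Lambda$ is a real-valued Lipschitz
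function, differentiable outside a set $Z$ of measure zero.
\item[(c)] In the setting of (b), for every $f\notin Z$ there is a nonzero
$s:\X\to\{0,\pm1\}^2$ such that
\[
\nabla_s\Lambda(f)=\max_{g\in\R^{2n}\setminus\{0\}}\nabla_g\Lambda(f),
\qquad\text{where}\quad
\nabla_g\Lambda(f)\triangleq
\lim_{\alpha\to0}\frac{\Lambda(f+\alpha g)-\Lambda(f)}{\alpha\|g\|_\infty}.
\]
\end{enumerate}
\end{theorem}

Part (c) is slightly stronger than the original statement, which assumes that
$f_1$ and $f_2$ are injective and allows $s$ to take values in
$\{0,\pm1,\pm\ell\}^2$.

We work with ranks through the following witnesses.

\begin{definition}[Frame]
A \emph{$k$-frame} of $M$ on a set $I\subseteq\R^2$ is a family of linear maps
$\F^k\xrightarrow{a_u}M_u\xrightarrow{b_u}\F^k$, $u\in I$, which satisfies
$b_ua_u=\id$ and is \emph{natural}, meaning that
\[
M_{u\to v}\,a_u=a_v\quad\text{and}\quad b_v\,M_{u\to v}=b_u
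\qquad\text{for all }u\le v\text{ in }I.
\]
\end{definition}

\begin{proposition}\label{prop:frame}
For an interval $I$, we have $\rk^M(I)\ge k$ if and only if $M$ has a $k$-frame
on $I$.
\end{proposition}

\begin{proof}
The map $\theta$ has rank at least $k$ if and only if $b\theta a=\id$ for some
linear maps $a:\F^k\to\varprojlim M|_I$ and $b:\varinjlim M|_I\to\F^k$. By the
definition of limit and colimit, pairs $(a,b)$ correspond bijectively to natural
families, through $a_u=\pi_ua$ and $b_u=b\iota_u$. Under this correspondence
$b_ua_u=b\theta a$.
\end{proof}

\subsection{Stability of GRIL}\label{sec:stab}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $p,k,\ell$. We may assume that $\varepsilon=\|f-g\|_\infty$ is finite. With
$e=(\varepsilon,\varepsilon)$ we have
$\X^f_{u-e}\subseteq\X^g_u\subseteq\X^f_{u+e}$ for all $u$.

Suppose that $\delta\ge\varepsilon$ and that $(a_u,b_u)$ is a $k$-frame of $M^f$
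on $W_\delta$. For $u\in W_{\delta-\varepsilon}$, both points $u\pm e$ lie in
$W_\delta$, by \eqref{eq:ball} and the triangle inequality. So we can form
\begin{equation}\label{eq:chain}
\F^k\xrightarrow{\;a_{u-e}\;}M^f_{u-e}\longrightarrow M^g_u
\longrightarrow M^f_{u+e}\xrightarrow{\;b_{u+e}\;}\F^k,
\end{equation}
where the middle arrows are induced by the two inclusions. All four arrows are
natural in $u$, and their composite is
\[
b_{u+e}\,M^f_{u-e\to u+e}\,a_{u-e}=b_{u+e}\,a_{u+e}=\id.
\]
The two halves of \eqref{eq:chain} thus form a $k$-frame of $M^g$ on
$W_{\delta-\varepsilon}$.

By Proposition~\ref{prop:frame}, $\rk^{M^f}(W_\delta)\ge k$ therefore implies
$\delta\le\Lambda(g)+\varepsilon$; for $\delta<\varepsilon$ this inequality is
trivial. Taking the supremum gives $\Lambda(f)\le\Lambda(g)+\varepsilon$. Now
exchange $f$ and $g$.
\end{proof}

\begin{remark}
We used only that the middle arrows of \eqref{eq:chain} are natural and compose
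to the structure map. The two morphisms of an $\varepsilon$-interleaving have
these properties by definition. Hence the same lines give
$\|\lambda^M-\lambda^N\|_\infty\le\varepsilon$ for any $\varepsilon$-interleaved
modules $M$ and $N$.
\end{remark}

\subsection{Differentiability of GRIL}\label{sec:diff}

Like \citet{GRIL}, we use Rademacher's theorem: a Lipschitz function
$\R^m\to\R$ is differentiable, in the sense of having a linear first-order
approximation, outside a set of Lebesgue measure zero \citep[Section~3.1]{EG}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Since $\X$ is finite, for all large $\delta$ the sublevel set at
$p-(\delta,\delta)\in W_\delta$ is empty, and then $W_\delta$ carries no
$k$-frame. So $\Lambda$ is real-valued. It is Lipschitz by (a), and Rademacher's
theorem gives $Z$.

For $f\notin Z$, let $c\in\R^{2n}$ be the gradient of $\Lambda$ at $f$. For
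every $g\ne0$,
\[
\nabla_g\Lambda(f)=\frac{\sum_jc_jg_j}{\|g\|_\infty}\le\sum_j|c_j|.
\]
If $c\ne0$, equality holds for the vector $s$ with
$s_j=\operatorname{sign}(c_j)$. If $c=0$, it holds for $s=(1,\dots,1)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Algorithm}\label{sec:alg}

For training one also wants to find $s$. We show that it can be read from $f$
and the number $\Lambda(f)$. Let $|\X|=n$ and fix $p,k,\ell$.

\begin{definition}[Critical widths]
Let $\A$ be the finite set of affine functions of $f\in\R^{2n}$ consisting of
\[
0,\qquad\pm\frac{f_i(\sigma)-p_i}{\ell},\qquad
\pm\frac{f_1(\sigma)+f_2(\tau)-p_1-p_2}{2}
\qquad(\sigma,\tau\in\X,\ i=1,2),
\]
where $\sigma=\tau$ is allowed. The numbers $A(f)$, $A\in\A$, are the
\emph{critical widths} of $f$.
\end{definition}

\begin{proposition}\label{prop:crit}
For every $f\in\R^{2n}$, the value $\Lambda(f)$ is a critical width of $f$.
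\end{proposition}

The proof, in Appendix~\ref{app}, extends a frame across any range of widths
that contains no critical one.

\begin{corollary}\label{cor:affine}
Let $Z_0$ be the union of the sets $\{A=A'\}$ over distinct $A,A'\in\A$, a
finite union of hyperplanes. For $f\notin Z_0$, exactly one $A\in\A$ satisfies
$A(f)=\Lambda(f)$, and $\Lambda=A$ on a neighborhood of $f$.
\end{corollary}

\begin{proof}
Such an $A$ exists by Proposition~\ref{prop:crit} and is unique since
$f\notin Z_0$. By Theorem~\ref{thm:main}(a), $\Lambda$ is continuous, so near
$f$ it stays different from every other member of $\A$. By
Proposition~\ref{prop:crit} it equals $A$ there.
\end{proof}

Thus Theorem~\ref{thm:main} holds with $Z=Z_0$, and this route does not use
Rademacher's theorem. For $f\notin Z_0$ it gives the following procedure.
\begin{enumerate}
\item Sort the nonnegative critical widths as $0=t_0<t_1<\dots<t_m$.
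\item By binary search, find the largest $j\ge1$ such that the worm of width
$(t_{j-1}+t_j)/2$ has generalized rank at least $k$. Put $j=0$ if there is none.
Since frames restrict to smaller worms, Proposition~\ref{prop:crit} gives
$\Lambda(f)=t_j$.
\item Take the $A\in\A$ with $A(f)=t_j$, and let $s$ be the vector of signs of
its linear coefficients. If $A=0$, every direction has derivative zero.
\end{enumerate}
So when $\Lambda(f)>0$, the direction $s$ moves either one filtration value,
with $\nabla_s\Lambda(f)=1/\ell$, or two, with $\nabla_s\Lambda(f)=1$.

\paragraph{Time complexity.}
There are $O(n^2)$ critical widths. The procedure uses $O(n^2\log n)$ arithmetic
operations and comparisons, together with $O(\log n)$ evaluations of the
generalized rank on exact, undiscretized worms.

\section{Conclusion}

Once a rank bound is expressed by a frame, the stability of \gril{} is the
single composite \eqref{eq:chain}, and the existence of a discrete steepest
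direction is a general fact about Lipschitz functions. These arguments use only
that worms are intervals and are the balls of a norm with $\nu(1,1)\le1$. They
therefore carry over to other such shapes and to more parameters. The hexagonal
shape matters only for the list of critical widths.

\appendix
\section{Critical widths: proof of Proposition~\ref{prop:crit}}\label{app}

\begin{proof}
Translate so that $p=0$. Recall from Section~\ref{sec:diff} that $\Lambda(f)$ is
finite, and suppose that it is not a critical width. Since $0$ is critical, we
can choose $0<r<\Lambda(f)<R$ with no critical width in $[r,R]$. By
Proposition~\ref{prop:frame} and restriction, $M^f$ has a $k$-frame $(a_u,b_u)$
on the open ball $B=\{\nu<r\}$. We extend it to $W_R$, which contradicts
$\Lambda(f)<R$.

The values of $f_i$ cut the $i$th axis into finitely many pieces of the form
$(-\infty,t)$, $[t,t')$ or $[t,\infty)$. Call a product of two pieces a
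\emph{cell}. The sublevel set $\X^f_u$ depends only on the cell of $u$. Hence
$M^f_{u\to v}$ depends only on the cells of $u$ and $v$, and it is the identity
when they coincide.

\medskip
\noindent\emph{Step 1: for cells $C,D$, possibly equal, if
$Q=\overline C\cap\overline D$ meets $W_R$, then it meets $B$.}
Write $Q=[x_0,x_1]\times[y_0,y_1]$. Each $x_j$ is a value of $f_1$ or is
infinite, and likewise for $y_j$ and $f_2$. The box $Q$ meets $W_\delta$ exactly
when some $\alpha$ lies in all three of
\[
[x_0-\delta,\,x_1+\delta],\qquad[-y_1-\delta,\,-y_0+\delta],\qquad
[-(\ell-1)\delta,\,(\ell-1)\delta].
\]
Comparing endpoints, this means
\[
\delta\ge\max\Big\{0,\ \frac{x_0}{\ell},\ \frac{y_0}{\ell},\ -\frac{x_1}{\ell},\
-\frac{y_1}{\ell},\ \frac{x_0+y_0}{2},\ -\frac{x_1+y_1}{2}\Big\}.
\]
A term involving an infinite endpoint equals $-\infty$, so the maximum is a
critical width. If it is at most $R$, it is therefore less than $r$.

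\medskip
\noindent\emph{Step 2: the frame is constant on $C\cap B$ for each cell $C$.}
Let $u\in C\cap B$, and let $v\in C\cap B$ be close to $u$. Their coordinatewise
maximum $w$ lies in $C$, which is a product, and in $B$, which is open.
Naturality gives $(a_u,b_u)=(a_w,b_w)=(a_v,b_v)$. So the frame is locally
constant on the convex set $C\cap B$, and hence constant on it.

\medskip
\noindent\emph{Step 3: the extension.}
If a cell $C$ meets $W_R$, then $\overline C$ meets the open set $B$ by Step~1,
and so does $C$. Give every $u\in C\cap W_R$ the constant value $(a_u,b_u)$ of
the frame on $C\cap B$. Then $b_ua_u=\id$, and it remains to check naturality
for $u\le v$ in $W_R$.

The segment from $u$ to $v$ lies in $W_R$ and passes through finitely many
cells, each in one subsegment. By composition, it suffices to check naturality
from one of these cells, $C$, to the next, $D$. The point of transition lies in
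$\overline C\cap\overline D\cap W_R$, so Step~1 gives a point
$w\in\overline C\cap\overline D\cap B$. On each axis the piece of $C$ equals or
precedes the piece of $D$, because the segment is nondecreasing. Choose
$u'\in C$ and $v'\in D$ close enough to $w$ to lie in $B$, with equal
coordinates on any axis where the two pieces agree. Then $u'\le v'$, and
naturality of the original frame for this pair is the required condition.
\end{proof}

\end{document}
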